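# Fully Dynamic Strongly Connected Components with Noisy Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms with predictions treat prediction error as a cost. We show that random error can also be a resource. Deng et al. recently studied the strongly connected components (SCCs) of a digraph whose $m$ edges arrive close to their predicted times. We ask what happens if the edges also expire, at deadlines chosen by an adversary. With no error, standard hypotheses imply that $m^{2-o(1)}$ total time is necessary. We prove that if the errors are independent and have density at most $1/\eta$, then the SCCs can be maintained online in expected total time $m^{2+o(1)}/\sqrt{\eta}$, with constant query time. The graph and the deadlines are arbitrary, and only the arrival times are perturbed. For uniformly random arrivals, the cost is $m^{1/2+o(1)}$ per edge. For uniform errors the bound is optimal up to a factor $m^{o(1)}$. This holds unconditionally for algorithms that store component labels, and under standard hypotheses for algorithms that only count components or answer queries.

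## 1 Introduction

A fully dynamic graph algorithm answers queries while edges are inserted and deleted. On sparse directed graphs, several basic problems have no known solution that is polynomially faster than recomputing after every update. Conditional lower bounds explain why [AV14, PVW20].

These lower bounds depend on exact timing. They switch on a few chosen edges, ask a query, and switch the edges off again. It is natural to ask how much of the hardness remains when edges do not arrive exactly on schedule.

**SCCs with Predictions.** Two vertices belong to the same *strongly connected component* if each can reach the other. Deng et al. [DMN+26] maintain the SCCs under $m$ insertions, given a prediction of the insertion order. If every edge is within $\eta\ge1$ positions of its prediction, their divide-and-conquer algorithm takes $O(m\eta\log m)$ time. Their analysis is for adversarial errors, while their experiments displace edges by random Gaussian offsets. In both settings, more error means more time.

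**Adding Deadlines.** Suppose that the $i$-th edge of the prediction arrives at time $i+\xi_i$, where the errors $\xi_i$ are independent. Suppose also that each edge may have a *deadline*, fixed in advance, at which it is deleted. An edge that misses its deadline never appears. Accurate predictions are now of no use, since the lower bounds hold even when the entire sequence is known. This leads to our question: *can the error itself make the problem easier, and by how much?*

### 1.1 Our Contributions

We show that errors of magnitude $\eta$ save a factor of $\sqrt\eta$.

**Theorem 1.1.** *Let $1\le\eta\le m$. Fix any digraph with $m$ edges, and any deadlines in $(0,m]\cup\{\infty\}$. Suppose the arrival times are independent and each has density at most $1/\eta$. There is an online Las Vegas algorithm that maintains the number of SCCs, and a label for each vertex identifying its SCC, in expected total time*
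$$m^{2+o(1)}/\sqrt{\eta}.$$
*Testing whether two vertices are in the same SCC takes $O(1)$ time.*

The theorem covers Gaussian errors with standard deviation $\eta$ and uniform errors on $[-\eta,\eta]$. With $\eta=m$, it covers arrivals that are uniform on $[0,m]$. The algorithm sees only the sequence of updates. It is not told the prediction, the deadlines, the value of $\eta$, or the clock time of an update.

The dependence on $\eta$ is tight.

**Theorem 1.2.** *Let $\eta=\eta(m)$ be an efficiently computable integer with $1\le\eta\le m/8$, and let the errors be uniform on $[-\eta,\eta]$. The following hold even for algorithms that know the true update sequence in advance.*

1. *Maintaining a label for each vertex requires $\Omega(m^2/\sqrt\eta)$ expected label changes on some instances.*
2. *Under SETH, the number of SCCs cannot be maintained in expected total time $O(m^{2-\varepsilon}/\sqrt\eta)$ for any $\varepsilon>0$.*
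3. *Under the $k$-Cycle Hypothesis, the same is true of answering one same-SCC query after each update.*

Section 4 also extends the upper bound to sliding windows, and to other problems such as bipartite perfect matching.

**Techniques.** As in [DMN+26], we maintain one root-to-leaf path in a tree of time intervals. For each interval on the path, we track the SCCs of the union and of the intersection of the graphs seen so far in that interval. A child interval works only on the vertices for which its parent's two answers differ.

Two ingredients make this efficient. The first is a decremental reachability structure whose source set shrinks over time, and whose cost does not depend on the part of the graph that stays in the source set (Lemma 3.1). The second shows that, under noisy arrivals, a monotone function rarely distinguishes the union from the intersection (Lemma 4.4). A telescoping argument shows that this needs no randomness in the deletions.

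**Comparison with Worst-Case Approaches.** Recomputing with Tarjan's algorithm [Tar72] costs $O(m)$ per update. Algebraic methods give $O(n^{1.529})$ per update on $n$ vertices [KMS22], which does not help on sparse graphs. Theorem 1.1 is polynomially faster than recomputation whenever $\eta=m^{\Omega(1)}$. For uniformly random arrivals it costs at most $n^{1+o(1)}$ per edge on simple graphs, so it also beats the algebraic bound at every density.

Almost-linear total time is known for insertions alone [CKL+24] and for deletions alone [BPW19]. We use both results as black boxes. Our reduction to them loses only polylogarithmic factors.

### 1.2 Additional Related Work

**Random Updates.** Alberts and Henzinger [AH98] study undirected problems when an adversary chooses the type of each update and the edge is chosen at random. Henzinger, Lincoln and Saha [HLS22] study subgraph counting under uniformly random updates. Closest to our work is the smoothed analysis of Meir and Paz [MP25], in which some updates are replaced by flips of uniformly random vertex pairs. That noise adds random edges to the graph, whereas ours never creates an edge that the adversary did not choose. Measuring noise by a bound on its density follows Beier and Vöcking [BV04].

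**Predicted Updates.** Partially dynamic algorithms can be made fully dynamic when update times are predicted [BFNP24, LS24]. These transformations start from worst-case update bounds. For SCCs, the lower bounds of [AV14] apply to such bounds as well. Our reduction needs only amortized bounds.

**Sources of the Techniques.** The offline recursion for incremental SCCs goes back to Tarjan [Tar83]. Contracting and discarding edges over a tree of fully dynamic intervals is Eppstein's approach to offline spanning trees [Epp94]. Random component representatives are due to Roditty and Zwick [RZ08]. Lemma 3.1 adapts the separator-halving hierarchy of [BPW19]. Lemma 4.3 builds on the classical square-root bound for the total influence of a monotone function (see [O'D14]).

## 2 Preliminaries

This section defines a slightly more general noise model and explains the idea in the offline setting.

### 2.1 Model and Notation

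Let $(V,E)$ be a digraph with $n$ vertices and $m\ge2$ edges. We allow parallel edges and assume there are no isolated vertices. Let $\deg(v)$ be the number of edges of $E$ incident to $v$, and let $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$. We identify a spanning subgraph with its edge set. The notation $\tilde O$ hides factors polylogarithmic in $m$.

Fix a horizon $T>0$. Each edge $e$ has an arrival time $a_e\in\mathbb R\cup\{\infty\}$ and a deadline $d_e\in(0,T]\cup\{\infty\}$. It is present during $[a_e,d_e)$, which may be empty. Sorting the insertions and deletions by time, with ties broken arbitrarily, gives at most $2m$ updates. Let $G_t$ be the graph after $t$ updates, so that $G_0$ is empty. We call $t$ a *step*, to distinguish it from clock time. The algorithm knows $V$ and $m$ and receives the updates one at a time.

An instance is **$(\eta,T)$-noisy** if the following conditions hold.

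- **(N1)** The pairs $(a_e,d_e)$ are independent.
- **(N2)** $\Pr[s<a_e\le s']\le(s'-s)/\eta$ whenever $0\le s<s'\le T$.
- **(N3)** For each $e$ there is a constant $\bar d_e$ such that $d_e=\bar d_e$ whenever $0<a_e\le T$.

The instances of Theorem 1.1 are $(\eta,m)$-noisy.

An **interval** $I=[\ell,r]$, with $\ell<r$, consists of the updates $\ell+1,\dots,r$. Define
$$G_I^+=\bigcup_{\ell\le t\le r}G_t,\qquad G_I^-=\bigcap_{\ell\le t\le r}G_t .$$
Let $f:2^E\to[0,M]$ be *monotone*, meaning that adding edges never decreases it. The **gap** of $I$ is $\mathrm{gap}_f(I)=f(G_I^+)-f(G_I^-)$. The **fluctuation** $\mathrm{Fl}(f)$ is the largest total gap of a family of intervals, no two of which share an update. The function we need is
$$\Phi(H)=\sum_{v\in V}\deg(v)\,\ln|\mathrm{SCC}_H(v)|.$$
It is monotone and takes values in $[0,2m\ln n]$.

We use two known results.

**Theorem 2.1** ([CKL+24, Theorem 1.8]). *A deterministic algorithm explicitly maintains the SCCs of a digraph under $k$ edge insertions in total time $k\cdot\exp(O(\log^{167/168}k\,\log\log k))$.*

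By restarting whenever the size doubles, we may assume that $k$ is unknown and that each vertex is created with its first edge.

**Theorem 2.2** ([BPW19, Theorem 1.1]). *A digraph with $k$ edges and $O(k)$ vertices can be maintained under deletions in expected total time $O(k\log^4k)$, so that same-SCC queries take $O(1)$ time. The same holds for reachability from a fixed source. The deletions may depend on the answers to earlier queries.*

### 2.2 Warm Up: Offline Fully Dynamic SCC

Suppose the whole sequence is known, and split it recursively into halves. Every graph of an interval $I$ lies between $G_I^-$ and $G_I^+$. Before recursing on $I$, we may therefore contract the SCCs of $G_I^-$ and discard the edges that join different SCCs of $G_I^+$.

The endpoints of a surviving edge lie in different SCCs of $G_I^-$ and in the same SCC of $G_I^+$. So the SCC of at least one endpoint doubles in size between these two graphs. Hence at most $\mathrm{gap}_\Phi(I)/\ln2$ edges survive in $I$, and $O(\mathrm{Fl}(\Phi))$ edges survive on each level of the recursion.

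With insertions only, the gaps telescope. With deletions, $\mathrm{Fl}(\Phi)$ can be $\Omega(m^2)$. We will show that noise reduces it by a factor of about $\sqrt\eta$. We will also match this offline cost, up to a factor $m^{o(1)}$, without knowing the future.

## 3 Fully Dynamic SCC with Noisy Arrivals

An online algorithm does not know $G_I^+$ and $G_I^-$ when $I$ begins. It can only maintain the union and the intersection seen so far. As these move apart, discarded edges return and contracted components break up. This section describes how we handle both changes.

### 3.1 The Algorithm

Number the vertices $1,\dots,n$ in a uniformly random order. For a graph $H$, let $\lambda_H(v)$ be the smallest vertex in the SCC of $v$. Adding edges can only decrease these labels. The output of the algorithm is the array $L=\lambda_{G_t}$. The number of SCCs is the number of vertices with $L[v]=v$, and we update this count whenever $L$ changes.

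Let $h=\lceil\log_2(2m)\rceil$. We use the binary tree of dyadic intervals with root $[0,2^h]$ and leaves $[t-1,t]$. At step $t$, only the intervals containing update $t$ are active.

**What We Store.** For an active interval $J=[\ell,r]$, write $G_J^+(t)$ and $G_J^-(t)$ for the union and the intersection of $G_\ell,\dots,G_t$. We store three label arrays,
$$\lambda_J^0=\lambda_{G_\ell},\qquad \lambda_J^+=\lambda_{G_J^+(t)},\qquad \lambda_J^-=\lambda_{G_J^-(t)},$$
and a linked list of the vertices with each value of $\lambda_J^+$. We also store the set of **unsettled** vertices,
$$U_J=\{v:\lambda_J^+(v)\ne\lambda_J^-(v)\}.$$
The three arrays are equal when $J$ begins. After that, $\lambda_J^+$ only decreases and $\lambda_J^-$ only increases. So $U_J$ starts empty and only grows.

If $I$ is the parent of $J$, then the inclusions between the graphs give
$$\lambda_I^+\ \le\ \lambda_J^+\ \le\ \lambda_J^0,\ \lambda_{G_t}\ \le\ \lambda_J^-\ \le\ \lambda_I^- . \tag{1}$$
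In particular, all six labels agree outside $U_I$. We give the root a fictitious parent $I$ with $U_I=V$ and with $G_I^-(t)$ empty.

We keep global adjacency lists of all edges inserted so far, with their insertion and deletion steps. The edges of $G_J^+(t)$ or $G_J^-(t)$ at a vertex $v$ can then be listed in $O(\deg v)$ time.

At each step we update the active intervals from the root downward. Each parent $I$ tells its active child $J$ which of its labels changed.

**Updating $\lambda_J^+$.** We maintain an auxiliary graph $K_J$. For every edge $(x,y)$ of $G_J^+(t)$ with an endpoint in $U_I$, it contains the edge $(\lambda_J^0(x),\lambda_J^0(y))$. This graph only gains edges, so we apply Theorem 2.1 to it. We find its new edges by inspecting the current update and by scanning each vertex that enters $U_I$.

By Lemma 5.1, merges of SCCs in $K_J$ correspond exactly to merges of SCCs in $G_J^+(t)$. After inserting all new edges of the step, we consider each group of components that merged. The component with the smallest label is left alone. We traverse the lists of the others and give their vertices that label.

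**Updating $\lambda_J^-$.** Define
$$H_J=\{(x,y)\in G_J^-(t):\lambda_J^0(x)=\lambda_J^0(y)\},\qquad R_J=\{v:\lambda_I^-(v)=\lambda_J^0(v)\}.$$
Both sets only shrink, and $V\setminus R_J\subseteq U_I$ by (1). By Lemma 5.2, a vertex still has $\lambda_J^-(v)=\lambda_J^0(v)$ exactly when it both reaches $R_J$ and is reachable from $R_J$ in $H_J$. We track these two conditions with two copies of the data structure in Section 3.2, one on $H_J$ and one on its reverse.

Let $D$ be the set of vertices that lose their original label in the current step. We compute their new labels by running Tarjan's algorithm on $G_J^-(t)[D]$. We then start an instance of Theorem 2.2 on this subgraph, which is responsible for $D$ until $J$ ends.

Suppose this instance later deletes an edge $(x,y)$ whose endpoints both have label $p$. Call a vertex *lost* if its label is $p$ but it is no longer in the SCC of $p$. This can be tested in constant time. We search forward from $y$ and backward from $x$, visiting only lost vertices. We relabel the visited vertices by running Tarjan's algorithm on the subgraph they induce.

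**Finishing a Step.** At the leaf $J=[t-1,t]$, the graph $G_t$ equals $G_J^+(t)$ after an insertion and $G_J^-(t)$ after a deletion. We copy the corresponding labels of the vertices in $U_J$ into $L$.

All intervals of one depth share the same arrays and lists. When an interval $J$ ends, we overwrite the entries of $U_J$ with their values in $L$. By (1), the other entries already agree with $L$, so the arrays are ready for the next interval. We then start the new intervals from the top down. A new interval initializes its data structures by scanning the current set $U_I$ of its parent.

### 3.2 Shrinking Source Data Structure

We cannot afford to build a decremental data structure on all of $H_J$, because most of that graph may stay inside $R_J$. The following lemma pays only for the vertices that leave.

**Lemma 3.1.** *Let $H\subseteq E$ and $R\subseteq V$. In each step, at most one edge is deleted from $H$, and a given set of vertices is removed from $R$. Suppose the initial set $V\setminus R$ is given, and the edges of $H$ at $v$ can be listed in $O(\deg v)$ time. Then we can report each vertex at the step when it stops being reachable from $R$ in $H$. Over $k$ steps the expected time is $\tilde O(1+k+z)$, where $z$ is the final value of $\mathrm{vol}(V\setminus R)$.*

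*Proof.* Treat initialization as a first step that starts from $R=V$. An **exit edge** of a shrinking vertex set is an edge that, at the end of some step, is present in $H$ and goes from the set to its complement. Since the set and $H$ both shrink, whether an edge is an exit edge is decided at the step when its head leaves the set.

We show how to maintain, within the stated time, a shrinking set $R'\supseteq R$ such that:

- every vertex of $R'$ is reachable from $R$; and
- over the whole sequence, $R'$ has at most half as many exit edges as $R$.

This suffices. Let $\Delta=\lceil\log_2m\rceil$, and apply the construction $\Delta+1$ times, using each output as the next source set. The complements are nested, so $z$ does not increase. The last set contains $R$, is reachable from $R$, and has no exit edges. It is therefore the set of all vertices reachable from $R$.

*Layers.* Start with $R'=V$. Give length $1$ to the exit edges of $R$ found so far, and length $0$ to all other edges. For $0\le i\le\Delta$, let $S_i$ be the set of vertices within distance $i$ of $R$ in $H[R']$. Then $S_0=R$. Distances never decrease, so every $S_i$ only shrinks.

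Call the set of vertices removed from $R$ in one step a **block**. Edges inside a block have length $0$. An edge of length $0$ that enters a block $B$ from outside comes from an earlier block, since its tail was not in $R$ when $B$ was removed.

For $i\ge1$, say that an edge $(x,y)$ of $H[R']$ with $x\notin B$ and $y\in B$ **feeds** the pair $(i,B)$ if either

- it has length $1$ and $x\in S_{i-1}$, or
- it has length $0$ and $x\in S_i$.

Consider the last edge by which a path from $R$ enters $B$. This shows that $S_i\cap B$ is exactly the set reachable in $H[B\cap R']$ from the heads of the feeding edges. Once $B$ has been created, edges can stop feeding $(i,B)$ but cannot start.

For each pair $(i,B)$ we therefore run the reachability structure of Theorem 2.2. Its graph is $H[B\cap R']$, together with a new source that has one edge to $y$ for each feeding edge $(x,y)$.

The pair $(i,B)$ depends only on layer $i-1$ and on earlier blocks in layer $i$. So in each step we can process the affected pairs in lexicographic order, using a priority queue. After a deletion in one instance, we search forward from the head of the deleted edge, visiting only vertices that have just become unreachable. This finds all such vertices. When a vertex leaves $S_i$, we scan its edges and delete the source edges that depended on it.

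The instances have total size $O(\Delta z)$, and each vertex leaves each layer at most once. Thus we maintain the layers, and lists of the sets $R'\setminus S_i$, within the stated time.

*Trimming.* Let $\mu_i$ be the number of exit edges of $R$, including those already deleted, whose head is in $R'\setminus S_i$. Let $c_i$ be the number of edges of $H$ from $S_i$ to $R'\setminus S_i$. At the end of each step, find the largest $i\le\Delta$ with $c_i\le\mu_i/2$, and set $R':=S_i$.

Such an $i$ exists. The edges counted by $c_i$ have length $1$, and for $i<\Delta$ their heads lie in $S_{i+1}$. Hence $c_\Delta\le\mu_\Delta$, and $c_i\le\mu_i-\mu_{i+1}$ for $i<\Delta$. If every $i$ failed, we would have $\mu_\Delta\ge1$ and $\mu_i>2\mu_{i+1}$ for all $i<\Delta$. This would give $\mu_0>2^\Delta\ge m$, which is impossible.

Let $X$ be the set removed from $R'$. We find $i$ by scanning the nested sets $R'\setminus S_\Delta,\ R'\setminus S_{\Delta-1},\dots$ in $O(1+\Delta\,\mathrm{vol}(X))$ time. We then delete the edges at $X$ from the instances. Each vertex is removed from $R'$ at most once, so this also fits in the stated time.

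The new set $R'=S_i$ contains $R$ and is reachable from $R$. Its new exit edges are the edges counted by $c_i$. We charge them to the $\mu_i\ge2c_i$ exit edges of $R$ whose head is in $X$. No edge is charged in two different steps, which proves the second property. ∎

## 4 Running Time Analysis

We first bound the cost on an arbitrary update sequence in terms of $\mathrm{Fl}(\Phi)$. We then bound the fluctuation of a noisy instance.

**Lemma 4.1.** *Let $H_0\subseteq\dots\subseteq H_k$ be graphs that do not depend on the vertex numbering. Then*
$$\mathbb E\sum_{j=1}^k\mathrm{vol}\{v:\lambda_{H_j}(v)\ne\lambda_{H_{j-1}}(v)\}\le\Phi(H_k)-\Phi(H_0).$$

*Proof.* If the SCC of $v$ grows from size $x$ to size $y$, its smallest vertex changes with probability $1-x/y\le\ln y-\ln x$. Multiply by $\deg(v)$ and sum over $v$ and $j$. ∎

**Lemma 4.2.** *On every fixed update sequence, the expected running time is $m^{o(1)}\,(m+\mathrm{Fl}(\Phi))$.*

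*Proof.* Truncate all intervals at the last update. Consider an interval $J$ with $|J|$ updates and parent $I$. Let $u_I$ be the final value of $\mathrm{vol}(U_I)$. Let $y_J$ be the sum of $\deg(v)$ over all changes to an entry $\lambda_J^+(v)$ or $\lambda_J^-(v)$ during $J$.

The graph $K_J$ receives at most $u_I$ edges, and both uses of Lemma 3.1 have $z\le u_I$. The sets $D$ are disjoint and have total volume at most $y_J$. Relabeling, searching, notifying the child and resetting the arrays take $O(|J|+y_J)$ time. The answers of the black boxes are unique, so their inputs do not depend on their random choices. Hence the expected cost of $J$ is $m^{o(1)}\,\mathbb E[\,|J|+u_I+y_J]$.

Applying Lemma 4.1 to $G_I^-\subseteq G_I^+$ gives $\mathbb E\,u_I\le\mathrm{gap}_\Phi(I)$. The fictitious parent has $u_I=2m$. The graphs $G_J^-(t)$ and $G_J^+(t)$ together form a chain from $G_J^-$ to $G_J^+$, so also $\mathbb E\,y_J\le\mathrm{gap}_\Phi(J)$. At each of the $O(\log m)$ depths, the intervals contain at most $2m$ updates and have total gap at most $\mathrm{Fl}(\Phi)$. ∎

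For the next two lemmas, fix an $(\eta,T)$-noisy instance and a monotone function $f:2^E\to[0,M]$. We give arrivals and deadlines separate clocks by defining
$$G(a,b)=\{e:a_e\le a,\ d_e>b\}.$$
For a **window** $X=(s,s']\subseteq(0,T]$ of clock time, let
$$\delta(X)=f(G(s',s))-f(G(s,s')).$$
Every graph that occurs just before or just after an update in $X$ lies between $G(s,s')$ and $G(s',s)$. So an interval whose updates all occur in $X$ has gap at most $\delta(X)$.

Advancing the arrival clock slightly changes the distribution of $G(a,b)$ very little. Advancing the deadline clock can change it completely. However, deadlines can only take away value that arrivals have supplied, and this bounds their total effect.

**Lemma 4.3.** *Partition $(0,T]$ into windows $X_j=(s_{j-1},s_j]$ for $j=1,\dots,k$. Suppose that $0<q\le1$ and that $\Pr[a_e\in X_j]\le q$ for all $e$ and $j$. Then*
$$\sum_{j=1}^k\mathbb E\,\delta(X_j)\le M\Big(1+\sqrt{8kmq\,(1+\ln(1/q))}\Big).$$

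*Proof.* We start with the standard Hellinger bound. Let $P$ and $P'$ be distributions on $2^E$ that include each edge independently, with probabilities $p_e\le p'_e$. Put
$$h_e=\big(\sqrt{p'_e}-\sqrt{p_e}\big)^2+\big(\sqrt{1-p_e}-\sqrt{1-p'_e}\big)^2,\qquad \beta=\sum_S\sqrt{P(S)P'(S)}=\prod_e(1-h_e/2).$$
By Cauchy–Schwarz, their total variation distance satisfies
$$d_{\rm TV}^2\le1-\beta^2\le2(1-\beta)\le\sum_eh_e\le\sum_e(p'_e-p_e)^2\Big(\frac1{p'_e}+\frac1{1-p_e}\Big).\tag{2}$$
Here and below, terms with numerator zero are omitted.

Let $x_{e,j}=\Pr[a_e\in X_j]$, $A_{e,j}=\sum_{i\le j}x_{e,i}$ and $B_{e,j}=\sum_{i\ge j}x_{e,i}$. Define $\theta_j\ge0$ by
$$\theta_j^2=\sum_ex_{e,j}^2\Big(\frac1{A_{e,j}}+\frac1{B_{e,j}}\Big).$$
Fix $b\in[0,T]$, and compare $G(s_{j-1},b)$ with $G(s_j,b)$. Each has independent edges by (N1). By (N3), an edge with $\bar d_e\le b$ has $p'_e=p_e$. Every other edge has $p'_e-p_e=x_{e,j}$, $p'_e\ge A_{e,j}$ and $1-p_e\ge B_{e,j}$. Writing $g(a,b)=\mathbb E f(G(a,b))$, we obtain from (2) that
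$$g(s_j,b)-g(s_{j-1},b)\le M\theta_j.$$
Use this once with $b=s_{j-1}$ and once with $b=s_j$. This gives
$$\mathbb E\,\delta(X_j)=g(s_j,s_{j-1})-g(s_{j-1},s_j)\le2M\theta_j+g(s_{j-1},s_{j-1})-g(s_j,s_j).$$
The last two terms telescope, so $\sum_j\mathbb E\,\delta(X_j)\le M+2M\sum_j\theta_j$.

It remains to bound $\sum_j\theta_j$. For $0<y\le A_{e,j}$ we have $x_{e,j}/A_{e,j}\le\min\{1,q/y\}$. Integrating over $y\in(A_{e,j-1},A_{e,j}]$ and summing over $j$ gives
$$\sum_j\frac{x_{e,j}^2}{A_{e,j}}\le\int_0^1\min\{1,q/y\}\,dy=q\,(1+\ln(1/q)).$$
The same bound holds with $B_{e,j}$, by reversing the order of the windows. So $\sum_j\theta_j^2\le2mq(1+\ln(1/q))$, and Cauchy–Schwarz finishes the proof. ∎

The algorithm's intervals are defined by counting updates, so their positions in clock time are random. The next lemma handles all families of intervals at once.

**Lemma 4.4.** $\ \mathbb E\,\mathrm{Fl}(f)=O\big(M\,(1+\sqrt{mT/\eta})\,\log^{3/2}m\big)$.

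*Proof.* We always have $\mathrm{Fl}(f)\le2mM$, so we may assume that $T/\eta\le m$. By decreasing $\eta$ if necessary, we may also assume that $T/\eta\ge1/m$. Let $w_i=T/2^i$, and let $i^*$ be the least index with $w_{i^*}\le\eta/m^3$. Then $i^*=O(\log m)$ and $w_{i^*}>\eta/(2m^3)$.

For $0\le i\le i^*$, the *windows of scale $i$* are the nonempty sets $(cw_i,(c+2)w_i]\cap(0,T]$ with $c\in\mathbb Z$. Those with even $c$ partition $(0,T]$, and so do those with odd $c$. Apply Lemma 4.3 to each partition, with $k\le2T/w_i$ and $q=\min\{1,2w_i/\eta\}$. Here $kq\le4T/\eta$ and $q\ge m^{-3}$. So if $Z$ is the sum of $\delta(X)$ over the windows of all scales, then $\mathbb E Z$ satisfies the bound in the lemma.

Call an outcome *good* if no window of scale $i^*$ contains two arrivals. By (N1) and (N2), an outcome is bad with probability at most $\binom m2\cdot4w_{i^*}/\eta\le2/m$. Bad outcomes therefore contribute at most $4M$ to the expectation. We show that $\mathrm{Fl}(f)\le4M+3Z$ for every good outcome.

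Fix a family of intervals that share no updates. The *span* of an interval is the closed range of clock times from its first update to its last. Different spans have disjoint interiors. There are three cases.

1. *The span is not contained in $(0,T]$.* No deletions occur outside $(0,T]$. So the intervals whose spans lie in $(-\infty,0]$ have total gap at most $M$, and so do those whose spans lie in $(T,\infty)$. At most two other intervals belong to this case. The total is at most $4M$.

2. *The span lies in $(0,T]$ and its length is in $(w_i/2,w_i]$ for some $i<i^*$.* Assign the interval to a window $X$ of scale $i$ that contains its span. At most three intervals are assigned to $X$, so their total gap is at most $3\delta(X)$.

3. *The span lies in $(0,T]$ and its length is at most $w_{i^*}$.* Assign the interval to a window $X$ of scale $i^*$ that contains its span. The updates in $X$ consist of a run of deletions, at most one insertion, and another run of deletions. The graphs within a run are nested, so the intervals inside one run have total gap at most $\delta(X)$. At most one interval contains the insertion. Again the total is at most $3\delta(X)$. ∎

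*Proof of Theorem 1.1.* Correctness is proved in Section 5. The input is independent of the algorithm's random choices. Combine Lemma 4.2 with Lemma 4.4, taking $f=\Phi$ and $M=2m\ln n$. On every $(\eta,T)$-noisy instance, the expected time is
$$m^{1+o(1)}\big(1+\sqrt{mT/\eta}\big).\tag{3}$$
Setting $T=m$ gives the theorem. ∎

We record two further consequences. In the first, deadlines do depend on arrival times.

**Corollary 4.5 (Sliding windows).** *Let $1\le\eta\le W\le m$. Suppose the $i$-th edge of a given prediction arrives at time $i+\xi_i$ and is deleted $W$ time units later. Suppose the $\xi_i$ are independent, have density at most $1/\eta$, and satisfy $|\xi_i|\le W$. Then the SCCs can be maintained in expected amortized time $W^{1+o(1)}/\sqrt\eta$ per edge.*

*Proof.* Cut time into periods of length $W$, and shift the current period to $(0,W]$. Only $O(W)$ edges can be present during it, and the prediction identifies them. Start a fresh copy of the algorithm on their endpoints, and insert the edges that are present at time $0$.

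For the analysis, set $a_e=d_e=\infty$ for an edge that has already expired, and $d_e=\infty$ for an edge that arrives after time $0$. This does not change the graph during the period, and the resulting instance is $(\eta,W)$-noisy. By (3), the period costs $W^{2+o(1)}/\sqrt\eta$ in expectation. ∎

**Corollary 4.6 (Other problems).** *Let $f:2^E\to\{0,1\}$ be monotone. Suppose it has deterministic incremental and decremental algorithms, each with total time at most $Q\ge m$, including initialization on any subgraph. In the setting of Theorem 1.1, $f(G_t)$ can be maintained in expected total time $\tilde O(Qm/\sqrt\eta)$.*

*Proof.* Work in phases, and let the current phase start at step $\ell$. If $f(G_\ell)=0$, run the incremental algorithm on $G^+_{[\ell,t]}$. Otherwise, run the decremental algorithm on $G^-_{[\ell,t]}$. While its answer is unchanged, monotonicity gives $f(G_t)=f(G_\ell)$. When its answer changes, evaluate $f(G_t)$ from scratch and start a new phase.

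Each phase costs $O(Q)$, and each completed phase has gap $1$. So there are at most $\mathrm{Fl}(f)+1$ phases, and Lemma 4.4 applies. ∎

For example, consider whether fixed demands can be routed at cost at most a fixed threshold, with polynomially bounded integer data. This can be decided deterministically in $m^{1+o(1)}$ total time under insertions [CKL+24, Theorem 1.4], and also under deletions [BCK+24]. So the bound $m^{2+o(1)}/\sqrt\eta$ holds for this problem too. Deciding whether a bipartite graph has a perfect matching is a special case.

## 5 Correctness

The arguments in this section hold for every update sequence and every vertex numbering. Fix a step $t$ and an active interval $J=[\ell,r]$ with parent $I$. In the lemmas, labels have the values defined in Section 3.1.

**Lemma 5.1.** *Vertices $u$ and $v$ are in the same SCC of $G_J^+(t)$ if and only if $\lambda_J^0(u)$ and $\lambda_J^0(v)$ are equal or lie in the same SCC of $K_J$.*

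*Proof.* Since $G_\ell\subseteq G_J^+(t)$, contracting the SCCs of $G_\ell$ preserves strong connectivity in $G_J^+(t)$. The graph $K_J$ is this contraction, without the edges that have both endpoints outside $U_I$. Suppose such an edge $(x,y)$ lies on a cycle of $G_J^+(t)$. By (1),
$$\lambda_J^0(x)=\lambda_J^+(x)=\lambda_J^+(y)=\lambda_J^0(y).$$
So every omitted edge either lies on no cycle or becomes a loop after the contraction. ∎

**Lemma 5.2.** *We have $\lambda_J^-(v)=\lambda_J^0(v)$ if and only if $H_J$ contains a path from $R_J$ to $v$ and a path from $v$ to $R_J$.*

*Proof.* Let $p=\lambda_J^0(v)$. Then $p=\lambda_J^0(p)\le\lambda_I^-(p)\le p$, so $p\in R_J$.

Suppose $\lambda_J^-(v)=p$. Then $G_J^-(t)$ has a closed walk through $v$ and $p$. Since $G_J^-(t)\subseteq G_\ell$, this walk stays in one SCC of $G_\ell$. So it lies in $H_J$.

Conversely, suppose $H_J$ has paths from $w\in R_J$ to $v$ and from $v$ to $w'\in R_J$. The label $\lambda_J^0$ is constant along these paths, so $\lambda_I^-(w)=\lambda_I^-(w')=p$. Thus $w$, $w'$ and $p$ are strongly connected in $G_I^-(t)\subseteq G_J^-(t)$. The two paths put $v$ in the same SCC of $G_J^-(t)$. Hence $\lambda_J^-(v)\le p$, and (1) gives equality. ∎

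**Lemma 5.3.** *The procedure for updating $\lambda_J^-$ finds every changed label and computes its new value.*

*Proof.* Lemmas 3.1 and 5.2 detect the first change to each label. Two vertices in the same SCC of $G_J^-(t)$ have had equal labels throughout $J$. So each set $D$ is a union of SCCs when it is created, and it remains one afterward. Its SCCs can therefore be computed within the subgraph it induces.

Now consider a later deletion of an edge $(x,y)$ from an SCC with label $p$, and let $v$ be lost. Suppose that $p$ no longer reaches $v$. Take a simple path from $p$ to $v$ in the old SCC. It uses $(x,y)$, and its suffix from $y$ to $v$ is still present. No vertex of this suffix is reachable from $p$, so all of them are lost. The forward search therefore finds $v$. By symmetry, the backward search finds $v$ if $v$ no longer reaches $p$. The lost vertices form a union of SCCs, so Tarjan's algorithm labels them correctly. ∎

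By induction on the step, and on depth within a step, these lemmas show that all stored labels are correct. In particular, the labels copied from the leaf give $L=\lambda_{G_t}$.

## 6 Lower Bounds

We show that an adversary can recover exact timing by spending $O(\sqrt\eta)$ edges on each update. The earliest of many noisy arrivals is much more predictable than any one of them.

**Lemma 6.1.** *Let $m$ be a multiple of $4$, and let the errors be uniform on $[-\eta,\eta]$, where $1\le\eta\le m/8$. Put $\rho=\lceil\sqrt{2\eta}\,\rceil$ and $P=\lfloor m/(4\rho)\rfloor$. Let $F$ be a graph with at most $m/4$ edges, and let $e_1,\dots,e_P$ be ordered pairs of its vertices. There is an instance with $m$ predicted edges, and there are disjoint time slots $1,\dots,P$, such that:*

- *throughout slot $i$, the graph consists of $F$, some copies of $e_i$ (possibly none), and a matching on other vertices;*
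- *with probability at least $1/2$, some copy of $e_i$ appears in slot $i$.*

*Proof.* Put the edges of $F$ first in the prediction, with no deadlines. They all arrive by time $m/4+\eta\le m/2-\eta$.

Let $b_i=m/2+2\rho(i-1)$, and let slot $i$ be $(b_i-\eta,\ b_i+2\rho-\eta)$. Put $\rho$ copies of $e_i$ at positions $b_i+1,\dots,b_i+\rho$, each with the end of the slot as its deadline. Fill the unused positions with a matching on new vertices.

No copy can arrive before its slot. Each copy meets its deadline with probability at least $\min\{1,\rho/(2\eta)\}$. So all copies of $e_i$ miss it with probability at most $\exp(-\rho^2/(2\eta))<1/2$. ∎

We state the two hypotheses for randomized algorithms. The Strong Exponential Time Hypothesis (SETH) implies that, for every $\varepsilon>0$, no $O(\nu^{2-\varepsilon})$-time algorithm decides whether two sets of $\nu$ Boolean vectors of dimension $\lceil\log^2\nu\rceil$ contain an orthogonal pair [Wil05]. The $k$-Cycle Hypothesis says that for every $\varepsilon>0$ there is a constant $k$ such that directed $k$-cycles cannot be detected in $O(m^{2-\varepsilon})$ time [AHR+19]. The graphs in parts 2 and 3 below follow the worst-case reductions of [AV14] and [PVW20].

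*Proof of Theorem 1.2.* For part 1, let $F$ be a directed path with $m/4$ edges, and let every $e_i$ join its last vertex to its first. In each slot where a copy appears, $m/4+1$ components merge, so at least $m/4$ labels change. The expected total is at least $Pm/8=\Omega(m^2/\sqrt\eta)$.

For the other parts, suppose an algorithm runs in expected time $O(m^{2-\varepsilon}/\sqrt\eta)$, where we may take $\varepsilon<1/2$. Given $F$ and a list of at most $m$ pairs, split the list into $O(\sqrt\eta)$ groups of at most $P$ pairs. For each group, sample the instance of Lemma 6.1 and run the algorithm on it. The expected total time is $O(m^{2-\varepsilon})+\tilde O(m^{3/2})=O(m^{2-\varepsilon})$.

For each pair $e$ on the list, we learn the answer for $F+e$ with probability at least $1/2$, and we know when this has happened. The matching adds a known number of components, which we subtract.

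For part 2, let $A$ and $B$ be sets of $\nu$ vectors of dimension $\kappa=\lceil\log^2\nu\rceil$. The graph $F$ has a vertex $s$, a vertex for each vector, and a vertex for each coordinate. It has an edge from each $a\in A$ to each coordinate where $a$ is $1$, and an edge to each $b\in B$ from each coordinate where $b$ is $1$. Every vertex other than $s$ also has an edge to $s$. We list the pairs $(s,a)$ for $a\in A$.

In $F+(s,a)$, the vertices reachable from $s$ form one SCC, and all other vertices are singletons. Writing $|a|$ for the number of ones in $a$, the number of SCCs is
$$\nu+\kappa-|a|+|\{b\in B:b\perp a\}|.$$
Taking $m=\Theta(\nu\kappa)$, we detect an orthogonal pair with one-sided error in expected time $\tilde O(\nu^{2-\varepsilon})$. This contradicts SETH.

For part 3, color the vertices of the input digraph at random with the colors $1,\dots,k$. Keep only the edges that go from one color to the next, cyclically. Split each vertex $v$ of color $1$ into a vertex $v$ with its outgoing edges and a vertex $v'$ with its incoming edges. Let $F$ be the result, and list the pairs $(v',v)$.

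The vertices $v$ and $v'$ are strongly connected in $F+(v',v)$ exactly when $v$ lies on a $k$-cycle colored $1,\dots,k$ in order. A fixed $k$-cycle is colored in this way with probability at least $k^{-k}$. So for every constant $k$, a constant number of repetitions detects $k$-cycles in expected time $O(m^{2-\varepsilon})$. This contradicts the $k$-Cycle Hypothesis. ∎

## 7 Conclusion

When edges can expire, independent errors in their arrival times make SCCs easier to maintain than an exact prediction does. For errors of density at most $1/\eta$ the saving is a factor of $\sqrt\eta$, up to $m^{o(1)}$, and uniform errors show that no larger saving holds in general.

Two questions remain open. First, Lemma 6.1 uses the sharp left endpoint of the uniform distribution, so Gaussian errors might permit a larger saving. Second, our algorithm relies on Theorem 2.1 and is not practical as it stands. A simple incremental algorithm with near-linear total time would remove the factor $m^{o(1)}$, leaving polylogarithmic factors.
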